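\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\mat}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}

\title{The Length of the Trace Test\\ for Integer Fast Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moran, Schwartz, and Yuan (2026) prove that a matrix multiplication scheme $\sum_j O_j\otimes P_j\otimes Q_j$ has no integer equivalent by exhibiting a product of the matrices $O_jP_jQ_j$ whose trace is not an integer. At most three factors are needed in their examples. We determine asymptotically how many factors this test can require.

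For every $n=2^k\ge 2$ we construct an $n\times n$ scheme over $\Z[1/2]$, with fewer than $5n^{\log_2 7}$ multiplications, whose first non-integer trace appears at length exactly $n\log_2 n$. These schemes do not have optimal rank, but any two of their encoding matrices determine the third.

The length is asymptotically the largest possible. For any finite family of complex $n\times n$ matrices, if all products of length at most $n\log_2 n+O(n\log\log n)$ have integer trace, then all products do. This extends de Smit's theorem on the powers of one algebraic number to noncommuting matrices, with the same leading term. The upper bound relies on the recent linear bound for the length of matrix algebras.
\end{abstract}

\section{Introduction}
\subsection{Background}
Strassen's algorithm~\cite{Strassen} has integer coefficients, so it runs over every ring. Several later schemes do not. Smirnov's $\langle3,3,6,40\rangle$ scheme~\cite{Smirnov} divides by $2$, and so does the rational form~\cite{DPS} of the $\langle4,4,4,48\rangle$ scheme of~\cite{AlphaEvolve}. It is natural to ask whether a De-Groote action~\cite{Groote} can remove such denominators.

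Obstructions come from the matrices $O_jP_jQ_j$ attached to the terms of a scheme. Berger et al.~\cite{Berger} use characteristic polynomials of these matrices, and Tichavsk\'y~\cite{Tichavsky} uses their traces. Moran, Schwartz, and Yuan~\cite[Section 3.2]{MSY} examine traces of products of these matrices, in order of increasing length. We call this procedure the \emph{trace test}. They report that it rejects the $\langle3,3,6,40\rangle$ scheme at length one, the $\langle4,4,4,48\rangle$ scheme at length two, and a $\langle2,4,4,26\rangle$ scheme at length three. They give no length at which an unsuccessful search may stop.

For a single generator the stopping length is known. De Smit~\cite{deSmit} proved that an algebraic number of degree $n$ is integral if its first $n+n\log_2n$ powers have integer traces. The number $2^{-1/n}$ shows that this is sharp when $n$ is a power of two. For several matrices, Breuillard's work on the $p$-adic joint spectral radius~\cite{Breuillard} gives a product of length $O(n\log n)$ with a non-integral \emph{eigenvalue}. Applying the one-generator bound to that product multiplies the two lengths, which gives a bound that is more than quadratic in $n$. We know of no earlier subquadratic bound for traces.

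Our question concerns the length of a certificate. Deciding whether rational matrices are simultaneously conjugate to integer matrices takes polynomial time by other methods, see~\cite{BBR} for groups and~\cite{AGLSW} for monoids.

\subsection{Our Contribution}
We show that the worst-case length of the trace test is $(1+o(1))\,n\log_2n$, and that schemes with Strassen's exponent attain it when $n$ is a power of two.

The lower bound is Theorem~\ref{thm:lower}. The difficulty in placing de Smit's example inside a scheme is that the other terms tend to expose it. In Strassen's algorithm, for instance, the matrices $O_jP_jQ_j$ include rank-one idempotents, and these destroy the cancellation on which the example depends. We build fast integer schemes in which every $O_jP_jQ_j$ is $0$ or $I$, and we join copies of them in incompatible bases.

The upper bound is Theorem~\ref{thm:upper}. It holds for arbitrary complex matrices and does not depend on their number. It also locates the source of the logarithm: for $n\times n$ matrices of rank at most $\rho$, the worst-case length is $n\log_2\rho+O(n\log\log(4\rho))$.

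The trace test is a necessary condition for the existence of an integer equivalent. We do not claim that it is sufficient.

\section{Preliminary}
\subsection{Notations}
We write $E_{ij}$ for a matrix unit and $\boxtimes$ for the Kronecker product of matrices. Let $\mathcal A=(A_1,\dots,A_m)$ be a family of square matrices. For a word $w$ in $m$ letters, $|w|$ is its length and $w(A)$ is the corresponding product. The \emph{detection length} of the family is
\[
D(\mathcal A)=\min\{|w|:\Tr w(A)\notin\Z\},
\]
and $D(\mathcal A)=\infty$ if all traces are integers. For a prime $p$, we write $v$ for the valuation on $\overline{\Q}_p$ with $v(p)=1$.

\subsection{Schemes and De-Groote Actions}
An $\langle n,n,n,r\rangle$ scheme is a decomposition
\[
\sum_{a,b,c=1}^n E_{ab}\otimes E_{bc}\otimes E_{ca}=\sum_{j=1}^r O_j\otimes P_j\otimes Q_j .
\]
It has three families of \emph{cyclic products}, namely $(O_jP_jQ_j)_j$, $(P_jQ_jO_j)_j$ and $(Q_jO_jP_j)_j$. The detection length of the scheme is the least of their three detection lengths.

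Replacing the terms by $XO_jY^{-1}\otimes YP_jZ^{-1}\otimes ZQ_jX^{-1}$ conjugates each family. Moving scalars between the factors of a term leaves the families unchanged, and the remaining De-Groote actions permute and transpose them. Hence a scheme of finite detection length has no integer equivalent~\cite{MSY}.

We call a scheme \emph{pair-independent} if each of the lists $(O_j\otimes P_j)_j$, $(P_j\otimes Q_j)_j$ and $(O_j\otimes Q_j)_j$ is linearly independent. Equivalently, any two of its encoding matrices determine the third. This excludes schemes that are padded by splitting a term or by adding a cancelling pair. A linear dependence would allow a term to be removed, so every scheme of optimal rank over a field is pair-independent. In particular, Strassen's scheme is~\cite{Winograd}. So is the classical scheme, by inspection.

Schemes can be \emph{composed}. Take an outer scheme, and for each of its terms choose an inner scheme, all of the same size. The terms
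\[
(O_j\boxtimes O')\otimes(P_j\boxtimes P')\otimes(Q_j\boxtimes Q'),
\]
where $O'\otimes P'\otimes Q'$ runs over the $j$-th inner scheme, form a scheme. It is pair-independent if the outer and inner schemes are. Indeed, outer independence splits a linear relation into one relation for each inner scheme.

\subsection{The Length of Matrix Algebras}
\begin{proposition}\label{prop:length}
There is an absolute integer constant $\kappa\ge1$ with the following property. Over any field, the unital algebra generated by a family of $d\times d$ matrices is spanned by the words of length less than $\kappa d$.
\end{proposition}
\begin{proof}
For families that generate the full matrix algebra, this is the linear bound of~\cite[Theorem 1.1]{Linear}. The general case follows by Markova's argument~\cite{Markova}. Over the algebraic closure, put the family in block upper triangular form with irreducible diagonal blocks of sizes $d_1,\dots,d_t$. Cut a word of length $\kappa d$ into $u_1\cdots u_t$ with $|u_i|=\kappa d_i$. By Burnside's theorem and the first case, $u_i$ agrees on the $i$-th block with a combination $f_i$ of shorter words. Then $(u_1-f_1)\cdots(u_t-f_t)$ vanishes on the family, which expresses $u_1\cdots u_t$ through shorter words.
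\end{proof}

Only the upper bound uses Proposition~\ref{prop:length}, and only for $d\le 2n$. With Shitov's earlier estimate~\cite{Shitov} one may take $\kappa=O(\log n)$ in that range, and our proof then gives the bound $O(n\log n\log\log n)$.

\section{Results}
In Section~\ref{sec:lower} we construct schemes that pass the test for a long time. In Section~\ref{sec:upper} we show that no family that eventually fails can pass it for much longer.

\subsection{Schemes That Fail Late}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $n=b\,2^l$ with integers $b\ge2$ and $l\ge0$. There is a pair-independent $\langle n,n,n,r\rangle$ scheme over $\Z[1/2]$ with $r<4b^37^l$, whose cyclic products have rank at most $2^l$, and whose detection length is exactly $n(l+1)$. For $b=2$, this gives $r<5n^{\log_27}$ and detection length $n\log_2n$.
\end{theorem}

The proof needs two lemmas. The dual bases in the first one are of the kind used by Ikenmeyer and Lysikov~\cite{IL} to explain Strassen's algorithm.

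\begin{lemma}\label{lem:base}
There is a pair-independent integer $\langle2,2,2,16\rangle$ scheme in which $O_jP_jQ_j=I$ for four terms and $O_jP_jQ_j=0$ for the other twelve.
\end{lemma}
\begin{proof}
The terms come in four groups, indexed by $\beta$. The terms in a group share their middle factor, which is
\[
P_1=\mat1001,\quad P_2=\mat1101,\quad P_3=\mat0110,\quad P_4=\mat1110 .
\]
Put $K=\left[\begin{smallmatrix}0&1\\-1&1\end{smallmatrix}\right]$, $K_1=K_3=K$ and $K_2=K_4=K^{-1}$. The matrices $R_\beta=P_\beta^{-1}K_\beta$ are
\[
R_1=\mat01{-1}1,\quad R_2=\mat0{-1}10,\quad R_3=\mat{-1}101,\quad R_4=\mat100{-1},
\]
and they satisfy $\Tr(P_\alpha R_\beta)=\delta_{\alpha\beta}$. Expanding $E_{bc}$ in the basis $(P_\beta)$ therefore writes the matrix multiplication tensor as
\begin{equation}\label{eq:slices}
\sum_{\beta=1}^4\ \sum_{a,b=1}^2E_{ab}\otimes P_\beta\otimes R_\beta E_{ba}.
\end{equation}
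For each $\beta$, we may replace $(E_{ab})$ and $(E_{ba})$ by any two bases that are dual under the trace form.

Let $N=E_{12}$. We have $NYN=\Tr(NY)N$ for all $Y$, and
\[
K_\beta^3=-I,\qquad \Tr K_\beta^{-1}=1,\qquad \Tr(NK_\beta^{-1})=\pm1 .
\]
For $i=0,1,2$, set
\[
U_i=K_\beta^{i-1}NK_\beta^{-i-1},\qquad V_i=K_\beta^{i}NK_\beta^{-i},
\]
and set $U_3=I$, $V_3=K_\beta^{-1}$. For $i,j\le2$ we get
\[
\Tr(U_iV_j)=\Tr(NK_\beta^{j-i-1})\Tr(NK_\beta^{i-j-1})=\delta_{ij}.
\]
Also $\Tr(U_iV_3)=\Tr(U_3V_i)=0$ for $i\le 2$, and $\Tr(U_3V_3)=1$. So these are dual bases, and so are $(XU_i)$ and $(V_iX^{-1})$ for any invertible $X$. Take $X_1=X_4=I$ and $X_2=X_3=K$. By \eqref{eq:slices}, the sixteen terms
\[
X_\beta U_i\otimes P_\beta\otimes R_\beta V_iX_\beta^{-1}
\]
form an integer scheme. The product of the three factors is $X_\beta U_iK_\beta V_iX_\beta^{-1}$. It is $I$ for $i=3$, and it is $0$ for $i\le2$ because $N^2=0$.

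The $P_\beta$ form a basis, and within each group both the first factors and the third factors form a basis. Hence the lists $(O_j\otimes P_j)$ and $(P_j\otimes Q_j)$ are independent.

For the last list, identify $O\otimes Q$ with the linear map $Y\mapsto OYQ$. The four maps in group $\beta$ add up to $Y\mapsto\Tr(YR_\beta)I$, and these four sums span the space of scalar-valued maps. It remains to show that the twelve maps with $i\le2$ are independent modulo this space. They are
\begin{equation}\label{eq:maps}
Y\longmapsto \Tr\!\big(K_\beta^{i+1}NK_\beta^{-i-1}\,YP_\beta^{-1}\big)\cdot X_\beta\,K_\beta^{i-1}NK_\beta^{-i}\,X_\beta^{-1}.
\end{equation}

The vectors $z_s=K^s(1,0)^T$ span three distinct lines $\ell_s$, $s\in\Z/3$. Let $Z_s$ be a non-scalar matrix whose eigenlines are the two lines other than $\ell_s$. Modulo scalar matrices, it is unique up to a nonzero factor. The functional $Z\mapsto\det(z_s,Zz_s)$ vanishes on $I$ and on $Z_{s'}$ for $s'\ne s$, but not on $Z_s$. Hence $Z_0,Z_1,Z_2$ are independent modulo scalar matrices.

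In \eqref{eq:maps}, let $\ell_s=K_\beta^{i+1}\ell_0$. The trace is then a nonzero multiple of $\det(z_s,YP_\beta^{-1}z_s)$. The image and kernel of $K_\beta^{i-1}NK_\beta^{-i}$ are the other two lines. So, modulo scalar matrices, the matrix factor in \eqref{eq:maps} is a nonzero multiple of $Z_s$ if $\beta\in\{1,4\}$, and of $Z_{s+1}$ if $\beta\in\{2,3\}$. The four functionals that accompany a given $Z_s$ are thus
\[
\det(z_s,YP_\beta^{-1}z_s)\quad(\beta=1,4),\qquad \det(z_{s-1},YP_\beta^{-1}z_{s-1})\quad(\beta=2,3).
\]
The matrix $P_4P_1^{-1}=P_2P_3^{-1}=P_4$ has no rational eigenvector. Therefore $\{P_1^{-1}z_s,P_4^{-1}z_s\}$ and $\{P_2^{-1}z_{s-1},P_3^{-1}z_{s-1}\}$ are bases of $\Q^2$. Since $\{z_s,z_{s-1}\}$ is also a basis, the four functionals are independent.
\end{proof}

\begin{lemma}\label{lem:scalar}
For every $l\ge0$ there is a pair-independent integer scheme $\mathcal S_l$ for $2^l\times2^l$ matrices, with $4\cdot7^l-3\cdot4^l$ terms, in which every $O_jP_jQ_j$ is $0$ or $I$, and $I$ occurs.
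\end{lemma}
\begin{proof}
Let $\mathcal S_0=1\otimes1\otimes1$. To obtain $\mathcal S_l$, use Lemma~\ref{lem:base} as the outer scheme. Compose its four terms of product $I$ with $\mathcal S_{l-1}$, and its twelve terms of product $0$ with $l-1$ levels of Strassen's scheme. The product of a composed term is the Kronecker product of the outer and inner products, so it is $0$ or $I$. The number of terms satisfies $r_0=1$ and $r_l=4r_{l-1}+12\cdot7^{l-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\rho=2^l$, and let $C$ be the companion matrix of $t^\rho-1/2$, as in de Smit's example. Then $\Tr C^j=\rho\,2^{-j/\rho}$ if $\rho\mid j$, and $\Tr C^j=0$ otherwise. So $\Tr C^j$ is an integer for $0\le j<\rho(l+1)$, and it is $1/2$ for $j=\rho(l+1)$.

Compose the classical scheme $\sum E_{\alpha\beta}\otimes E_{\beta\gamma}\otimes E_{\gamma\alpha}$, with indices in $\Z/b$, with $\mathcal S_l$. The result is a pair-independent integer scheme with fewer than $4b^37^l$ terms and with factors of rank at most $\rho$. For each $\beta$, the terms with that middle index have as nonzero products $OPQ$ exactly the block projections $\Pi_\alpha=E_{\alpha\alpha}\boxtimes I$.

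The terms with middle index $\beta$ add up to $\sum E_{ij}\otimes E_{jk}\otimes E_{ki}$, where $j$ ranges over block $\beta$ and $i,k$ are unrestricted. This sum is unchanged by $O\mapsto XO$, $Q\mapsto QX^{-1}$. We may therefore use a different $X$ for each $\beta$, and we take
\[
X=I+J_\beta,\qquad J_\beta=E_{\beta,\beta+1}\boxtimes C_\beta,\qquad C_1=C,\quad C_2=\dots=C_b=I .
\]
Since $J_\beta^2=0$, the new scheme is over $\Z[1/2]$. It is still pair-independent. For fixed $\beta$ we have applied invertible linear maps, while for different $\beta$ the first factors occupy different block columns and the second factors occupy different block rows.

The products $PQO$ and $QOP$ have not changed, so they are integer matrices. The nonzero products $OPQ$ with middle index $\beta$ are now
\[
\Pi_\beta-J_\beta,\qquad \Pi_{\beta+1}+J_\beta,\qquad \Pi_\alpha\quad(\alpha\ne\beta,\beta+1).
\]
Expand the trace of a word $w$ in these matrices as a sum over closed walks on $\Z/b$. Each step either stays in place or advances by one. A walk that makes $j$ full turns has $bj\le|w|$ and contributes $0$ or $\pm\Tr C^j$. Hence the trace is an integer whenever $|w|<b\rho(l+1)=n(l+1)$.

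Finally, let $Y=(\Pi_2+J_1)(\Pi_3+J_2)\cdots(\Pi_1+J_b)$. Only its first block column is nonzero, and the diagonal block in that column is $C_1\cdots C_b=C$. So $Y^{\rho(l+1)}$ is a word of length $n(l+1)$ with trace $1/2$.
\end{proof}

\subsection{A Matching Upper Bound}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Let $\mathcal A$ be a finite family of complex $n\times n$ matrices of rank at most $\rho$, where $\rho\geq 1$. Put $\lambda=\lfloor\log_2\rho\rfloor$ and $G=\lceil\log_2(\lambda+2)\rceil$. If $D(\mathcal A)$ is finite, then
\[
D(\mathcal A)\le n(\lambda+1)+2(\kappa+1)\,nG .
\]
\end{theorem}

The plan is to rescale the matrices and reduce them modulo a prime $p$. The obstacle is that all nontrivial composition factors of the reduction may have multiplicity divisible by $p$, in which case the traces of all nonempty words vanish modulo $p$. We use three lemmas. The first provides the rescaling. The second shows that a word can hide its denominators only if its length satisfies a congruence. The third finds a short word that violates the congruence.

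The first lemma is a form of the extremal norm construction in~\cite{Breuillard}. We include a proof.

\begin{lemma}\label{lem:normal}
Let $A_1,\dots,A_m\in M_n(\overline\Q_p)$, and suppose that $v(\Tr w(A))<0$ for some $w$. Then there are $\theta\in\overline\Q_p^\times$ with $v(\theta)>0$ and $n\times n$ matrices $B_1,\dots,B_m$ with entries of nonnegative valuation, such that
\begin{enumerate}
\item for every $w$, the matrices $w(B)$ and $\theta^{|w|}w(A)$ have the same characteristic polynomial;
\item the reductions of the $B_i$ to $\overline\F_p$ have a composition factor on which some letter acts nontrivially.
\end{enumerate}
\end{lemma}
\begin{proof}
Put the family in block triangular form with irreducible diagonal blocks, and delete the off-diagonal blocks. This preserves the characteristic polynomials of all words. The generated unital algebra is now semisimple, so its trace form is nondegenerate. All entries lie in a finite extension $\mathbb K$ of $\Q_p$.

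Let $\delta$ be the supremum of $-v(\Tr w(A))/|w|$ over nonempty words. It is positive and finite. Pairing $w(A)$ with a fixed basis of words shows that its entries have valuation at least $-\delta|w|-c$, with $c$ independent of $w$. Thus $\|x\|=\sup_w p^{-\delta|w|}\,|w(A)x|_p$ is an ultrametric norm on $\mathbb K^n$, where $|\cdot|_p$ is the maximum norm and the empty word is included. It satisfies $\|A_ix\|\le p^\delta\|x\|$.

Such a norm has an orthogonal basis~\cite[Chapter II, \S1]{Weil}. Use that basis, and let $p^{-\omega_a}$ be the norm of its $a$-th vector. Then
\begin{equation}\label{eq:lp}
v(A_i(a,b))+\delta+\omega_a-\omega_b\ge0\qquad\text{for all } i,a,b.
\end{equation}
Expanding traces over closed walks shows that \eqref{eq:lp} has no solution with a smaller value of $\delta$. So $\delta$ is the optimum of a linear program with rational data. Hence $\delta$ is rational, and the $\omega_a$ in \eqref{eq:lp} can be chosen rational. Choose $\theta$ and $t_a$ with $v(\theta)=\delta$ and $v(t_a)=\omega_a$, and put $B_i(a,b)=\theta\,t_at_b^{-1}A_i(a,b)$. These entries have nonnegative valuation, and the first claim holds.

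If the second claim fails, every product of $n$ reductions is zero. Then there is $\varepsilon>0$ such that every product of $n$ of the $B_i$ has entries of valuation at least $\varepsilon$. Considering $w(B)^n$, we see that all eigenvalues of $w(B)$ have valuation at least $\varepsilon|w|/n$. This gives $\delta\le\delta-\varepsilon/n$, a contradiction.
\end{proof}

The sums in the next lemma are the ghost components of a Witt vector. No facts about Witt vectors are needed.

\begin{lemma}\label{lem:ghost}
Let $M>l\ge0$ and $G\ge1$ be integers with $p^G\ge l$. Let $b_0,\dots,b_l\in\Q$ satisfy $v(b_l)=-M$ and $p^{l-j}v(b_j)>-M$ for $j<l$. Suppose that
\[
v\Big(\sum_{j=0}^i p^j\,b_j^{\,p^{i-j}}\Big)\ge0\qquad\text{for } i=0,\dots,l .
\]
Then $M\equiv c\pmod{p^g}$ for some integers $1\le c\le g\le G$.
\end{lemma}
\begin{proof}
The $j$-th term of the $i$-th sum has valuation $\varphi_i(j)=j+p^{i-j}v(b_j)$. Let $m_i=\min_{j\le i}\varphi_i(j)$. If $m_i<0$, then the minimum is attained at least twice, since the sum has nonnegative valuation. In particular, $m_0\ge0$.

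We claim that if $m_i<0$, then every minimizer $j$ of $\varphi_i$ satisfies $j\ge i-G$. We use induction on $i$. Suppose first that $m_{i-1}\ge0$, and let $j<i$ be a minimizer. Then $v(b_j)$ is a negative integer, so $\varphi_{i-1}(j)\ge0$ gives $p^{i-1-j}\le j<l\le p^G$. Hence $j\ge i-G$.

Suppose next that $m_{i-1}<0$. Then $\varphi_{i-1}$ has two minimizers, both at least $i-1-G$. The larger one, $j'$, is at least $i-G$. For $j<j'$,
\[
\varphi_i(j)=p\,\varphi_{i-1}(j)-(p-1)j>p\,\varphi_{i-1}(j')-(p-1)j'=\varphi_i(j').
\]
So every minimizer of $\varphi_i$ is at least $j'$, and the claim follows.

Now $m_l\le\varphi_l(l)=l-M<0$. Hence $\varphi_l$ has a minimizer $j=l-g$ with $1\le g\le G$. The integer $c=M+p^gv(b_j)$ is positive by hypothesis, and $\varphi_l(j)\le\varphi_l(l)$ says that $c\le g$.
\end{proof}

\begin{lemma}\label{lem:word}
Let $W_1,\dots,W_t$, with $t\ge1$, be pairwise non-isomorphic simple modules over the free algebra $\mathcal F=\overline\F_p\langle x_1,\dots,x_m\rangle$, of total dimension $d$. Assume that some letter acts nontrivially on each of them. Let
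\[
\tau(w)=\sum_s c_s\Tr(w|W_s),\qquad c_s\in\F_p^\times .
\]
Let $\eta>0$ be a rational number such that $\eta|w|\in\Z$ whenever $\tau(w)\ne0$. Then for all integers $l,H\ge0$ there is a word $w$ with
\[
\tau(w)\neq0,\qquad \eta|w|>l,\qquad \binom{\eta|w|-1}{H}\not\equiv0\pmod p,
\]
and $|w|\le d\,\big(l+1+(\kappa+1)(H+1)\big)$.
\end{lemma}
\begin{proof}
By the density theorem, $\mathcal F$ maps onto $\mathcal B=\bigoplus_s\End(W_s)$. Call the kernel $\mathcal I$. The nonempty words span an ideal of $\mathcal B$ that is nonzero in every factor, so they span $\mathcal B$. Taking powers of this ideal, the words of length at least $a$ span $\mathcal B$ for every $a$.

Let $e$ be the denominator of $\eta$. Then $\tau$ vanishes on words whose length is not divisible by $e$. The form $\tau(xy)$ is nondegenerate on $\mathcal B$, so $\mathcal I=\{f:\tau(xf)=0\text{ for all words }x\}$. Hence $\mathcal I$ is homogeneous for the grading by length modulo $e$, and $\mathcal B$ inherits that grading.

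\emph{Step 1: $e\le d$.} Let $\Gamma$ be a minimal nonzero graded left ideal of $\mathcal B$. Some word of length at least $e$ acts nontrivially on a homogeneous element of $\Gamma$. Its suffixes produce nonzero elements in every degree, so $\dim\Gamma\ge e$.

The algebra $\End_{\mathcal B}(\Gamma)$ is graded. By minimality, its nonzero homogeneous elements are invertible. Subtracting an eigenvalue shows that those of degree zero are scalars. The degrees that occur form a cyclic group, so this algebra is generated by one element and is commutative. The semisimple module $\Gamma$ therefore contains each $W_s$ at most once, and $\dim\Gamma\le d$.

\emph{Step 2: a recurrence.} Let $\mathcal F_0$ be the span of the words of length divisible by $e$. Define a linear functional on $\mathcal F_0$ by
\[
\psi(w)=\binom{\eta|w|-1}{H}\tau(w).
\]
The map $\Phi:\mathcal F_0\to\mathcal B[z]$ given by $w\mapsto(1+z)^{\eta|w|}w$ is an algebra homomorphism, and $\psi(f)$ is the coefficient of $z^H$ in $(1+z)^{-1}\tau(\Phi(f))$. If $f\in\mathcal I\cap\mathcal F_0$, then $z$ divides $\Phi(f)$. Consequently
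\begin{equation}\label{eq:kill}
\psi(xf_0f_1\cdots f_H)=0\qquad\text{for } x\in\mathcal F_0 \text{ and } f_0,\dots,f_H\in\mathcal I\cap\mathcal F_0 .
\end{equation}
Let $h$ be the least multiple of $e$ with $h\ge\kappa d$. By Step 1, $h\le(\kappa+1)d$. By Proposition~\ref{prop:length} and the homogeneity of $\mathcal I$, every word $u$ of length $h$ has a relation
\[
f_u=u-(\text{a combination of shorter words})\in\mathcal I\cap\mathcal F_0 .
\]

\emph{Step 3: a shortest word.} Choose a nonempty word $u$ with $\tau(u)\ne0$. Since $c_s\in\F_p$, we have $\tau(u^{p^a})=\tau(u)^{p^a}$. The last $a$ digits of $\eta|u|p^a-1$ in base $p$ all equal $p-1$. By Lucas's theorem, $\psi(u^{p^a})\ne0$ for large $a$.

So there is a shortest word $w\in\mathcal F_0$ with $|w|\ge(l+1)e$ and $\psi(w)\ne0$. It has $\eta|w|>l$, because $\eta e\ge1$. Suppose that $|w|\ge(l+1)e+(H+1)h$. Write $w=xu_0\cdots u_H$ with $|u_i|=h$, and apply \eqref{eq:kill} to $xf_{u_0}\cdots f_{u_H}$. This expresses $\psi(w)$ through values of $\psi$ on shorter words of $\mathcal F_0$ that begin with $x$. These values are zero by minimality, a contradiction. Hence $|w|<(l+1)e+(H+1)h$, which gives the stated bound.
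\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that some trace is irrational, and take an automorphism $\sigma$ of $\C$ that moves it. On the algebra generated by the matrices $A_i\oplus\sigma(A_i)$, the difference of the two block traces is a nonzero linear functional. By Proposition~\ref{prop:length}, it is nonzero on a word of length less than $2\kappa n$. That word has an irrational trace, and the bound holds.

From now on all traces are rational. By Newton's identities, so are the characteristic polynomials of all words. Choose a prime $p$ that divides the denominator of some trace. Embed the field generated by the entries into $\overline\Q_p$, and apply Lemma~\ref{lem:normal}.

Let $W_s$ be the distinct composition factors of the reduction on which some letter acts nontrivially, and let $\mu_s$ be their multiplicities. Let $q=p^l$ be the largest power of $p$ that divides every $\mu_s$, and set
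\[
\tau(w)=\sum_s\frac{\mu_s}{q}\Tr(w|W_s),\qquad \eta=q\,v(\theta).
\]
At least one coefficient $\mu_s/q$ is nonzero modulo $p$. The modules with a nonzero coefficient have total dimension $d\le n/q$. For a nonempty word $w$, the polynomial $\det(I-t\,w(B))$ reduces to
\begin{equation}\label{eq:det}
\Big(\prod_s\det(I-tw|W_s)^{\mu_s/q}\Big)^{q}=1-\tau(w)^qt^q+O(t^{q+1}).
\end{equation}

Every power series with constant term $1$ factors uniquely as $\prod_{j\ge1}(1-a_jt^j)$, and the $a_j$ are integer polynomials in its coefficients. Apply this to $\det(I-t\,w(A))$. Then $a_j\in\Q$, and the logarithmic derivative gives
\begin{equation}\label{eq:ghost}
\Tr\big(w(A)^{p^i}\big)=\sum_{j=0}^ip^j\,a_{p^j}^{\,p^{i-j}} .
\end{equation}
The corresponding numbers for $w(B)$ are $\theta^{j|w|}a_j$. They have nonnegative valuation. By \eqref{eq:det}, they reduce to $0$ for $j<q$ and to $\tau(w)^q$ for $j=q$. So if $\tau(w)\ne0$, then
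\begin{equation}\label{eq:val}
v(a_q)=-\eta|w|,\qquad p^{l-j}v(a_{p^j})>-\eta|w|\quad(j<l).
\end{equation}
In particular $\eta|w|\in\Z$. Thus Lemma~\ref{lem:word} applies to the modules with a nonzero coefficient.

Let $p^a\le G<p^{a+1}$, and put $H=(\lfloor G/p^a\rfloor+1)p^a-1$. Then $G\le H<2G$ and $H<p^{a+1}$. The remainder $H\bmod p^g$ equals $p^g-1$ if $g\le a$, and it equals $H$ if $g>a$. Therefore
\begin{equation}\label{eq:H}
H\bmod p^g\ \ge\ g\qquad(1\le g\le G).
\end{equation}
Take the word $w$ given by Lemma~\ref{lem:word} for these $l$ and $H$, and put $M=\eta|w|>l$. By \eqref{eq:det}, $w(A)$ has at least $q$ nonzero eigenvalues. So $2^l\le q\le\rho$, and hence $l\le\lambda\le p^G$.

By Lucas's theorem, every base-$p$ digit of $M-1$ is at least the corresponding digit of $H$. With \eqref{eq:H}, this gives $(M-1)\bmod p^g\ge g$ for $1\le g\le G$. So the conclusion of Lemma~\ref{lem:ghost} is false for $b_j=a_{p^j}$. By \eqref{eq:ghost} and \eqref{eq:val}, one of the words $w,w^p,\dots,w^q$ must then have a trace of negative valuation. Finally,
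\[
D(\mathcal A)\le q|w|\le qd\,\big(l+1+(\kappa+1)(H+1)\big)\le n\big(\lambda+1+2(\kappa+1)G\big).\qedhere
\]
\end{proof}

\section{Applications}
Let $D(n,\rho)$ be the largest finite detection length of a family of complex $n\times n$ matrices of rank at most $\rho$.

\begin{corollary}\label{cor:asym}
Uniformly for $1\le\rho\le n$,
\[
D(n,\rho)=n\log_2\rho+O(n\log\log(4\rho)).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. With $\lambda$ and $G$ as there, we show that $D(n,\rho)\ge n(\lambda-G)$. We may assume that $l=\lambda-G\ge0$. Then $2^l\le n/(\lambda+2)$, so $b=\lfloor n/2^l\rfloor\ge2$. Take the family $(O_jP_jQ_j)$ from Theorem~\ref{thm:lower} and pad it with zeros to size $n$. Its detection length is $b2^l(l+1)\ge(n-2^l)(l+1)\ge nl$.
\end{proof}

For rational matrices we obtain a converse to~\cite[Proposition 3]{MSY} that involves finitely many traces.

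\begin{corollary}
A finite family of rational $n\times n$ matrices is simultaneously conjugate to integer matrices if and only if all words up to the length in Theorem~\ref{thm:upper} have integer trace.
\end{corollary}
\begin{proof}
Necessity is clear. Conversely, Theorem~\ref{thm:upper} shows that all traces are integers, and the rest is standard (compare~\cite{BBR,AGLSW}). Take a block triangular form over $\Q$ with irreducible diagonal blocks. The block diagonal parts generate a semisimple algebra with a nondegenerate trace form, so the words in them have a common denominator. An entry of $w(A)$ is a sum of products of at most $n$ entries of such words and at most $n-1$ entries of the $A_i$. Hence all the $w(A)$ have a common denominator, and $\sum_ww(A)\Z^n$ is an invariant lattice.
\end{proof}

The following table compares the two theorems. Its last column bounds the finite detection lengths of all $n\times n$ schemes whose cyclic products have at most the stated rank.

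\begin{table}[h!]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Size $n\geq 2$ & Rank & Multiplications & Length attained & Upper bound\\
\hline
$2^k$ & $n/2$ & $<5n^{\log_27}$ & $n\log_2n$ & $n\log_2n+O(n\log\log (4n))$\\
\hline
$b\,2^l$, $b\ge2$ & $2^l$ & $<4b^37^l$ & $n(l+1)$ & $n(l+1)+O(n\log(l+2))$\\
\hline
any & $1$ & $n^3$ & $n$ & $O(n)$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:upper} also applies to each family of a rectangular scheme. There the rank of a cyclic product is at most the smallest of the three dimensions. If that dimension is bounded, the test may stop at a length linear in the size of the matrices being tested.

The logarithm is specific to traces. In Theorem~\ref{thm:lower}, the word $Y$ of length $b$ already has a non-integral characteristic polynomial. Testing characteristic polynomials of words can still require length $n$, as the last row of the table shows. In that example a shorter word omits some $J_\beta$, so no power of it contains a full turn, and all its powers have integer trace.

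\section{Open Problems}
\begin{enumerate}
\item When $2^l$ divides $n$ and $2^l<n$, our bounds on $D(n,2^l)$ differ by $O(n\log(l+2))$. The factor $\log(l+2)$ comes from the congruences in Lemma~\ref{lem:ghost}. Is $D(n,2^l)=nl+O(n)$ in this case?
\item For $b=2$, our schemes use a constant factor more multiplications than Strassen's recursion. Can a square scheme of optimal rank have finite but superlinear detection length?
\item Theorem~\ref{thm:upper} is not tuned for small sizes. Exact values of $D(n,n)$ for small $n$ would give the best general stopping rules for the formats explored by computer search.
\end{enumerate}

\end{document}
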